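\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{notation}{Notation}[section]
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\be}{\mathbf{e}}
\allowdisplaybreaks
\begin{document}

\title{The Exact Stability Threshold and the Sharp Reduction Error of Slow-Fast Zeroth-Order Distributed Time-Varying Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}.
This paper studies the slow-fast protocol of Li and Huang, in which stochastic agents track a moving minimizer from function values. The existing tracking analysis concerns a reduced model, which is linked to the actual protocol only on finite intervals, with mean-square error $C(T)(\eps+\beta_\eps^2)$. Here $\eps$ is the time-scale ratio and $\beta_\eps$ is the intensity of the fast noise. We analyze the actual protocol on the whole time axis. First, for slowly switching excitations, we find the exact threshold
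$\eps^*=\kappa(1-a)/[\alpha_1(\sqrt{L_1}-\sqrt\mu)^2]$.
Below it, the tracking error is exponentially ultimately bounded in mean square on every connected graph and for all positive consensus gains. Above it, in every dimension $d\ge2$, some quadratic costs make the error unbounded. Second, we improve the reduction error to $C(\eps^2+\eps\beta_\eps^2)$ and prove a matching lower bound. For additive or mildly state-dependent noise, this estimate persists as $t\to\infty$, and it is uniform in time if the Hessians are uniformly continuous. Finally, we give an explicit tracking bound that corrects the earlier one and is optimal within a factor $4/3$ in the limit of strong coupling.

\section{Introduction}

In distributed time-varying optimization, a network of agents must follow the minimizer of a sum of changing local costs. Continuous-time protocols typically use derivatives of the costs, both for deterministic agents \cite{RR} and for stochastic multi-agent systems (SMASs) \cite{LH25}. Li and Huang \cite{LH} replaced the derivatives by finite differences passed through a fast stochastic filter. They state three results: an error bound $C(T)(\eps+\beta_\eps^2)$ on $[0,T]$ between the slow-fast system and a reduced system, practical fixed-time consensus of the reduced system, and bounded tracking for the reduced system \cite[Theorems 4.1--4.3]{LH}. Their constant $C(T)$ grows exponentially. These results therefore do not show that the implemented protocol tracks the minimizer in the long run for any fixed $\eps>0$.

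General multiscale theory does not close this gap. Stochastic Tikhonov theory \cite{KP} and strong averaging of order $1/2$ \cite{SSWX,KM} give estimates on intervals of bounded length. The uniform-in-time theorems of \cite{CDGOS,XZ} compare laws, under smoothness or nondegeneracy hypotheses. Schuh and Souttar \cite{SS} derive uniform estimates from contraction and a finite-time estimate. We use this principle as well, but the sharp finite-time estimate has to be proved first. In our setting the noise may be degenerate, the coupling is only H\"older continuous, the filter rates switch at random, and the local costs may vary arbitrarily fast.

Concerning stability, the closest result is due to Monmarch\'e \cite[Proposition 4]{Mon}. He showed that friction larger than $\sqrt{L_1}-\sqrt\mu$ is the sharp condition for contraction of the kinetic Langevin diffusion over potentials with Hessian between $\mu I$ and $L_1I$. The same quantity arises from the circle criterion \cite{Kh}. For one agent with a constant filter rate, our threshold reduces to this known condition. The new point is that it remains exact for a nonlinear network of unequal, switching filters, where it is set by the slowest possible filter.

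Our contributions are the following.
\begin{itemize}
\item We prove bounded tracking for the slow-fast system itself for every $\eps<\eps^*$, and give a counterexample for every $\eps>\eps^*$ when $d\ge2$ (Theorems \ref{th:stable} and \ref{th:unstable}). Both results concern slowly switching excitations, as in \cite{LH}. No lower bound on the consensus gains is needed.
\item We show that the reduction error has exact order $\eps^2+\eps\beta_\eps^2$, and we extend the estimate to infinite time (Theorems \ref{th:approx} and \ref{th:lower}). The hypothesis $\beta_\eps=o(|\ln\eps|^{-1/2})$ of \cite{LH} is replaced by $\beta_\eps=o(\eps^{-1/2})$, which cannot be weakened.
\item We obtain explicit consensus and tracking bounds for the slow-fast system (Theorem \ref{th:explicit}). We also show that the tracking constant in \cite[Theorem 4.3]{LH} is not valid.
\end{itemize}

Section 2 collects the tools, and Section 3 describes the protocol. Section 4 contains the theorems and proofs. Section 5 discusses two examples, and Section 6 concludes.

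\section{Preliminaries}
\subsection{Basic Lemmas}
We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. For $z,z'\in(\R^d)^n$, put
\[
[z]=\frac1n\sum_iz_i,\qquad \langle z,z'\rangle=\frac1n\sum_iz_i\cdot z_i',\qquad \|z\|^2=\langle z,z\rangle .
\]
A vector of $\R^d$ is identified with its $n$-fold repetition, and $\be_1,\dots,\be_d$ is the standard basis.

\begin{lemma}\label{lem:sector}
Let $f$ be $\mu$-strongly convex with $L_1$-Lipschitz gradient and minimizer $x^*$. Put $u=\nabla f(x^*+v)$, $b=\sqrt{\mu L_1}$ and $D=(\sqrt{L_1}-\sqrt\mu)^2$. Then
\[
u\cdot v\ge\mu|v|^2,\qquad |u|^2\le L_1\,u\cdot v,\qquad |u-bv|^2\le D\,u\cdot v .
\]
\end{lemma}
These inequalities are standard \cite[Section 2.1]{Nes}. The last one rearranges $|u|^2+\mu L_1|v|^2\le(\mu+L_1)u\cdot v$.

\subsection{Graph theory}
Throughout, the graph is undirected and connected, with $n\ge2$ vertices, weights $a_{ij}\ge0$ and second Laplacian eigenvalue $\lambda_2>0$. Let $\mathrm{sig}^m(s)=\mathrm{sign}(s)|s|^m$ act componentwise. For $\alpha_2,\alpha_3,\alpha_4>0$ and $0<p<1<q$, define
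\[
\phi(s)=\alpha_2s+\alpha_3\,\mathrm{sig}^p(s)+\alpha_4\,\mathrm{sig}^q(s),\qquad N_i(x)=\sum_ja_{ij}\phi(x_i-x_j).
\]
Since $\phi$ is odd,
\begin{equation}\label{eq:sym}
\langle z,N(x)\rangle=\frac1n\sum_{i<j}a_{ij}(z_i-z_j)\cdot\phi(x_i-x_j).
\end{equation}
Hence $[N(x)]=0$, the map $N$ is monotone, and
\begin{equation}\label{eq:Psi}
\langle x,N(x)\rangle\ge\Psi(\|x-[x]\|),\qquad \Psi(s)=k_1s^2+k_qs^{q+1}.
\end{equation}
Here $k_1=\alpha_2\lambda_2$, and $k_q$ is the minimum of $\frac{\alpha_4}{n}\sum_{i<j}a_{ij}\sum_\ell|z_{i\ell}-z_{j\ell}|^{q+1}$ over $[z]=0$, $\|z\|=1$. Connectedness gives $k_q>0$.

We shall need a form of monotonicity that survives a small perturbation of $x-\bar x$. Let
\[
Z=\Big\{z\in(\R^d)^n:\ z_i=\sum_j\xi_{ij},\quad \xi_{ij}=-\xi_{ji}\in[-1,1]^d\Big\}.
\]
This set is compact and convex, and it contains $0$. For $\rho\ge0$, let $\Pi_\rho$ be the projection onto $\rho Z$, and put $P_\rho(y)=y-\Pi_\rho(y)$. The map $(\rho,y)\mapsto P_\rho(y)$ is continuous, since $\Pi_\rho(y)=\rho\Pi_1(y/\rho)$ for $\rho>0$ and $Z$ is bounded.

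\begin{lemma}\label{lem:proj}
Suppose that $y_i=x_i-\bar x_i-h_i$ and $|h_i|\le\rho$ for all $i$. Then
\[
\langle P_\rho(y),N(x)-N(\bar x)\rangle\ge0,\qquad \|P_\rho(y)-(x-\bar x)\|\le n\sqrt d\,\rho .
\]
\end{lemma}
\begin{proof}
The second claim follows from $\|h\|\le\rho$ and $\|\Pi_\rho(y)\|\le(n-1)\sqrt d\rho$. For $\rho=0$, the first claim is the monotonicity of $N$. Let $\rho>0$. The projection acts separately on the $d$ coordinates, so we may take $d=1$.

Write $P=P_\rho(y)$ and $z=\Pi_\rho(y)$, with $z_i=\rho\sum_k\xi_{ik}$. The point $z$ maximizes $\langle P,\cdot\rangle$ over $\rho Z$, and $n\langle P,z\rangle=\rho\sum_{i<k}\xi_{ik}(P_i-P_k)$. Thus $\xi_{ik}=\mathrm{sign}(P_i-P_k)$ whenever $P_i\ne P_k$.

Suppose that $P_i>P_j$. For $k\notin\{i,j\}$, either $P_k<P_i$ and $\xi_{ik}=1$, or $P_k>P_j$ and $\xi_{jk}=-1$. In both cases $\xi_{ik}\ge\xi_{jk}$. Also $\xi_{ij}-\xi_{ji}=2$. Hence $z_i-z_j\ge2\rho$, and so $y_i-y_j>2\rho$. It follows that $x_i-x_j>\bar x_i-\bar x_j$. Since $\phi$ is increasing, every product $(P_i-P_j)(\phi(x_i-x_j)-\phi(\bar x_i-\bar x_j))$ is nonnegative. Now apply \eqref{eq:sym}.
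\end{proof}

\begin{remark}
The idea of measuring errors with a convex set adapted to finitely many directions comes from the work of Dupuis and Ishii on the Skorokhod problem \cite{DI}; see also \cite{KV}. The map $P_\rho$ is the proximal map of the $\ell^1$ fusion penalty used in convex clustering \cite{HJBV}.
\end{remark}

\subsection{Stability}
The following lemma is a special case of \cite[Theorem 3.1.1]{PR}.
\begin{lemma}\label{lem:exist}
Let $F(t,z)$ and $\sigma(t,z)$ be measurable, locally bounded and continuous in $z$. Suppose that, on each bounded time interval,
\[
2(z-z')\cdot(F(t,z)-F(t,z'))+|\sigma(t,z)-\sigma(t,z')|^2\le C|z-z'|^2
\]
and $2z\cdot F(t,z)+|\sigma(t,z)|^2\le C(1+|z|^2)$. Then $dz=F\,dt+\sigma\,dB$ has a unique global strong solution.
\end{lemma}
If $\sigma$ is bounded and $\E|z(0)|^2<\infty$, It\^o's formula and Doob's inequality also give $\E\sup_{t\le T}|z(t)|^2<\infty$. All stochastic integrals below are therefore martingales. We write $\mathcal LV$ for the drift of $V$ in It\^o's formula. Differential inequalities for expectations are understood in integrated form on every subinterval, which suffices for Gr\"onwall and comparison arguments.

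\section{Problem Formulation}
\subsection{Distributed optimization}
Agent $i$ can evaluate a cost $f_i\in C^2(\R_+\times\R^d)$ and observe the states of its neighbors. Let $x_t^*$ minimize $f(t,\cdot)=\frac1n\sum_if_i(t,\cdot)$.
\begin{problem}
For the protocol below, determine the values of $\eps$ for which the tracking error $\E\|x(t)-x_t^*\|^2$ stays bounded, and find the size of the error made by passing to the reduced system.
\end{problem}

\subsection{Slow-fast coupling system}
The slow-fast system of \cite{LH} (SF-SMASs) is
\begin{align}
dx_i&=-(\alpha_1g_i+N_i(x))\,dt+\sigma_i^x(t,x_i)\,dB^x,\label{eq:slow}\\
\eps\,dg_i&=\kappa\,(A_i(t,x_i)-r_i(t)g_i)\,dt+\beta_\eps\sqrt\eps\,\sigma_i^g(t,g_i)\,dB^g,\label{eq:fast}
\end{align}
where $\alpha_1,\kappa,\eps>0$, $\beta_\eps\ge0$ and
\[
A_i(t,x)=\sum_{\ell=1}^d\frac{f_i(t,x+\gamma_tr_i\be_\ell)-f_i(t,x-\gamma_tr_i\be_\ell)}{2\gamma_t}\,\be_\ell .
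\]
The measurable function $\gamma_t\in(0,1]$ tends to $0$. With $t_k=kT_r$, the excitation $r_i(t)$ equals $r_i^k$ on $[t_k,t_{k+1})$, and $r_i^k$ is uniform on $[1-a,1+a]$, where $0<a<1$. The $r_i^k$, the Brownian motions $B^x,B^g$ and the square-integrable initial state $(x^o,g^o)$ are independent.

Put $G_i=A_i/r_i$. The reduced system (R-SMASs) is
\begin{equation}\label{eq:red}
d\bar x_i=-(\alpha_1G_i(t,\bar x_i)+N_i(\bar x))\,dt+\sigma_i^x(t,\bar x_i)\,dB^x,\qquad \bar x(0)=x^o .
\end{equation}

\section{Main results}
The following assumptions hold throughout this section.
\begin{assumption}\label{as:noise}
The diffusion coefficients are measurable, satisfy $|\sigma_i^x|,|\sigma_i^g|\le\bar\sigma$, and are Lipschitz in the state uniformly in $t$. We denote by $L_\sigma$ a common Lipschitz constant of the $\sigma_i^x$.
\end{assumption}
\begin{assumption}\label{as:cost}
Each $f_i(t,\cdot)$ is $\mu$-strongly convex with $L_1$-Lipschitz gradient. Moreover, $|\nabla f_i(t,x)-\nabla f_j(t,x)|\le L_3$ and $|\dot x_t^*|\le M$.
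\end{assumption}
\begin{remark}
Assumption \ref{as:cost} follows from \cite[Assumptions 4.2 and 4.3]{LH}, and both diffusion bounds are used in the proofs there. The slow noise is also taken there to cancel in $x-\bar x$, which corresponds to $L_\sigma=0$. We impose no condition on $\beta_\eps$.
\end{remark}

Let $\omega(h)$ be the supremum of the operator norm of $\nabla^2f_i(t,x)-\nabla^2f_i(t,x')$ over all $i$, $t$ and $|x-x'|\le h$. The bias bound in the next lemma is \cite[Lemma 4.1]{LH}.
\begin{lemma}\label{lem:G}
The map $G_i(t,\cdot)$ is $\sqrt dL_1$-Lipschitz. The bias $\theta_i=G_i-\nabla f_i$ satisfies $|\theta_i|\le C_A\gamma_t$, where $C_A=\frac12\sqrt dL_1(1+a)$, and it is $\sqrt d\,\omega(2\gamma_t)$-Lipschitz in $x$.
\end{lemma}
\begin{proof}
With $h=\gamma_tr_i\le2\gamma_t$, the $\ell$-th component of $G_i$ is $\frac1{2h}\int_{-h}^h\partial_\ell f_i(t,x+s\be_\ell)\,ds$. It is $L_1$-Lipschitz and differs from $\partial_\ell f_i(t,x)$ by at most $L_1h/2$. The gradient of this difference has norm at most $\omega(h)$.
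\end{proof}
Since $N$ is monotone, Lemma \ref{lem:exist} now shows that both systems are well posed.

\begin{notation}
In all proofs we take $\alpha_1=1$. This is achieved by multiplying $f_i,g_i,\beta_\eps$, and hence $\mu,L_1,L_3,C_A$, by $\alpha_1$. We write $\beta=\beta_\eps$ and
\[
\tau_i=\frac{\eps}{\kappa r_i},\qquad \bar\tau=\frac{\eps}{\kappa(1-a)},\qquad \underline a=\frac{1-a}{1+a},\qquad \varsigma_i=\frac{\beta\sqrt\eps}{\kappa r_i}\sigma_i^g .
\]
Then \eqref{eq:fast} reads
\begin{equation}\label{eq:g}
\tau_i\,dg_i=(G_i(t,x_i)-g_i)\,dt+\varsigma_i\,dB^g,\qquad \underline a\bar\tau\le\tau_i\le\bar\tau,\qquad |\varsigma_i|^2\le\frac{\bar\tau\beta^2\bar\sigma^2}{\kappa(1-a)} .
\end{equation}
We put $\tau g=(\tau_ig_i)_i$ and $G(t,x)=(G_i(t,x_i))_i$, and similarly for $\theta$. Upper bounds are proved for a fixed realization of the excitations, with constants independent of that realization.
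\end{notation}

\subsection{Stability Analysis of the Slow-Fast System}
Define
\[
\eps^*=\frac{\kappa(1-a)}{\alpha_1(\sqrt{L_1}-\sqrt\mu)^2}\in(0,\infty].
\]

\begin{theorem}\label{th:stable}
Let $0<\eps_0<\eps^*$. There are constants $K,\lambda,c_0,C_0>0$, depending only on $\eps_0,\alpha_1,\kappa,a,\mu,L_1$, with the following property. If $\eps\le\eps_0$ and $T_r\ge K\eps$, then SF-SMASs satisfies, for all $t\ge0$,
\begin{align*}
\E\|x(t)-x_t^*\|^2\le{}&C_0e^{-\lambda t}\,\E\big(\|x^o-x_0^*\|^2+\eps\|g^o\|^2\big)\\
&+C_0\Big(M^2+L_3^2+(1+\beta_\eps^2)\bar\sigma^2+\Xi+d\int_0^te^{-\lambda(t-s)}\gamma_s^2\,ds\Big).
\end{align*}
Here $\Xi=\sup_{s\ge0}(c_0s^2-2\Psi(s))$ is finite, and it vanishes if $2\alpha_2\lambda_2\ge c_0$.
\end{theorem}

\begin{proof}
All constants in this proof depend only on the listed parameters. Put $\tau_0=\eps_0/(\kappa(1-a))$. Then $\bar\tau\le\tau_0$ and $\nu:=(1-\tau_0D)/(2L_1)>0$. Let
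\[
v=[x]-x_t^*,\quad e=x-[x],\quad u=\nabla f(t,[x]),\quad w_i=G_i(t,x_i)-u,\quad y=v-[\tau g],
\]
and let $Q=|v|^2+\|g\|^2$. By Assumption \ref{as:cost} and Lemma \ref{lem:G},
\begin{equation}\label{eq:w}
\|w\|\le L_1\|e\|+L_3+C_A\gamma_t .
\end{equation}
Moreover,
\[
dv=-([g]+\dot x_t^*)\,dt+[\sigma^x]\,dB^x,\qquad \tau_i\,dg_i=(u-g_i+w_i)\,dt+\varsigma_i\,dB^g .
\]
Let $\mathcal L_0$ be the time derivative between switching times when $\dot x_t^*$, $w$ and the noise are omitted. In particular, $\mathcal L_0y=-u$.

\emph{Step 1: a Lyapunov function for unequal filters.} Set
\[
U=\frac12|y|^2+\bar\tau b|v|^2+\frac1n\sum_i\Big(\bar\tau+\nu-\frac{\tau_i}2\Big)\tau_i|g_i|^2 .
\]
We have $|y-v|\le\bar\tau\|g\|$, and $(\bar\tau+\nu-\tau_i/2)\tau_i$ lies between $\nu\underline a\bar\tau$ and $(\tau_0+\nu)\bar\tau$. Therefore
\begin{equation}\label{eq:equiv}
c(|v|^2+\bar\tau\|g\|^2)\le U\le C(|v|^2+\bar\tau\|g\|^2),\qquad \big|U-\tfrac12|v|^2\big|\le c_1\bar\tau Q .
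\end{equation}
Differentiating, and noting that the terms $\tau_ig_i\cdot u$ cancel, we get
\begin{align*}
\mathcal L_0U&=-u\cdot v+u\cdot[\tau g]-2\bar\tau b\,v\cdot[g]+\frac1n\sum_i(2\bar\tau+2\nu-\tau_i)\,g_i\cdot(u-g_i)\\
&=-u\cdot v+\frac1n\sum_i\Big(2\bar\tau g_i\cdot(u-bv)-(2\bar\tau-\tau_i)|g_i|^2+2\nu g_i\cdot(u-g_i)\Big)\\
&\le-u\cdot v+\bar\tau|u-bv|^2+\nu|u|^2-\nu\|g\|^2 .
\end{align*}
Since $1-\bar\tau D-\nu L_1\ge\nu L_1$, Lemma \ref{lem:sector} gives
\begin{equation}\label{eq:L0U}
\mathcal L_0U\le-\nu(b^2|v|^2+\|g\|^2)\le-c_2Q .
\end{equation}

\emph{Step 2: the switching times.} By \eqref{eq:equiv}, $U$ jumps by at most $2c_1\bar\tau Q$ at a switching time. Let $\chi(t)=\exp(-(t_{k+1}-t)/(2\bar\tau))$ on $[t_k,t_{k+1})$, and define
\[
W=U+4c_1\bar\tau\chi Q+\|e\|^2 .
\]
If $T_r\ge2\bar\tau$, then at each switching time $\chi$ drops from $1$ to less than $1/2$. Hence $W$ has no upward jumps. Between switching times, $1\le\bar\tau/\tau_i\le1/\underline a$ yields
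\begin{align}
\mathcal L_0(\bar\tau\chi Q)&\le\chi\Big(\frac Q2+2\bar\tau|v|\,\|g\|+\frac1n\sum_i\frac{\bar\tau}{\tau_i}(|u|^2-|g_i|^2)\Big)\nonumber\\
&\le\chi\Big(\frac12+2\tau_0^2+\frac{L_1^2}{\underline a}\Big)|v|^2 .\label{eq:chi}
\end{align}

\emph{Step 3: the omitted terms.} The contribution of $\dot x_t^*$ and $w$ to $\mathcal LW$ is
\[
-(y+2\bar\tau bv+8c_1\bar\tau\chi v)\cdot\dot x_t^*+\frac1n\sum_i\Big(-y+\Big(2\bar\tau+2\nu-\tau_i+8c_1\chi\frac{\bar\tau}{\tau_i}\Big)g_i\Big)\cdot w_i .
\]
This is at most $C\sqrt Q\,(M+\|w\|)$. By \eqref{eq:g}, the It\^o corrections from $U+4c_1\bar\tau\chi Q$ are at most $C(1+\beta^2)\bar\sigma^2$. By \eqref{eq:Psi},
\[
\mathcal L\|e\|^2\le2\|e\|\|g\|-2\Psi(\|e\|)+\bar\sigma^2 .
\]
Combining these estimates with \eqref{eq:w}, \eqref{eq:L0U}, \eqref{eq:chi} and Young's inequality, we obtain
\[
\mathcal LW\le-\frac{c_2}2(Q+\|e\|^2)+c_3\chi|v|^2+\big(c_0\|e\|^2-2\Psi(\|e\|)\big)+CJ(t),
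\]
where $J(t)=M^2+L_3^2+(1+\beta^2)\bar\sigma^2+d\gamma_t^2$. Thus \eqref{eq:equiv} provides $\lambda,c_4>0$ such that
\[
\mathcal LW\le(-2\lambda+c_4\chi)W+\Xi+CJ(t).
\]
We have $\int_s^t\chi\le2\bar\tau((t-s)/T_r+2)$. Choose $K$ so that $T_r\ge K\eps$ implies $T_r\ge2\bar\tau\max\{1,c_4/\lambda\}$. Then
\[
\exp\int_s^t(-2\lambda+c_4\chi)\le e^{4c_4\tau_0}e^{-\lambda(t-s)} .
\]
Gr\"onwall's inequality completes the proof, because $\|x-x_t^*\|^2=|v|^2+\|e\|^2\le CW$.
\end{proof}

The next theorem shows that no choice of graph or consensus gains can raise the threshold.

\begin{theorem}\label{th:unstable}
Let $d\ge2$ and $\eps>\eps^*$. For every connected graph and all $\alpha_2,\alpha_3,\alpha_4,p,q$, there are identical quadratic costs satisfying Assumption \ref{as:cost} with $x_t^*\equiv0$, a deterministic initial state and a number $T_0$ with the following property. For $\sigma^x=\sigma^g=0$ and every $T_r\ge T_0$,
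\[
\limsup_{t\to\infty}\E\|x(t)-x_t^*\|^2=\infty .
\]
\end{theorem}

\begin{proof}
Now $\bar\tau D>1$. It suffices to treat $d=2$, since further coordinates can be given the cost $\mu s^2/2$ and started at rest at zero. Identify $\R^2$ with $\mathbb C$. Put $m=(L_1+\mu)/2$, $\varrho=(L_1-\mu)/2$, $\vartheta=\sqrt{b/\bar\tau}$ and
\[
H(t)z=mz+\varrho e^{2\ii\vartheta t}\,\overline z,\qquad f_i(t,z)=\tfrac12z\cdot H(t)z .
\]
The real-linear map $H(t)$ is symmetric with eigenvalues $\mu$ and $L_1$. Central differences are exact on quadratics, so $G_i(t,z)=H(t)z$.

\emph{Step 1: an unstable mode of the averages.} The vector $\xi=e^{-\ii\vartheta t}([x],[g])\in\R^4$ solves $\dot\xi=\mathcal A\xi+(0,\psi)$, where
\[
\mathcal A\xi=\Big(-\ii\vartheta\xi_1-\xi_2,\ -\ii\vartheta\xi_2+\frac{m\xi_1+\varrho\overline{\xi_1}-\xi_2}{\bar\tau}\Big),\qquad
\psi=\frac{e^{-\ii\vartheta t}}n\sum_i\Big(\frac1{\tau_i}-\frac1{\bar\tau}\Big)(Hx_i-g_i).
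\]
Let $\pi(s)=\bar\tau s^2+s+m$. A real number $s$ is an eigenvalue of $\mathcal A$ if $\pi(s+\ii\vartheta)\xi_1+\varrho\overline{\xi_1}=0$ has a nonzero solution, that is, if $|\pi(s+\ii\vartheta)|=\varrho$. Since
\[
|\pi(\ii\vartheta)|^2=\frac{D^2}4+\frac b{\bar\tau}<\frac{D^2}4+bD=\varrho^2,
\]
the intermediate value theorem gives a positive eigenvalue.

Split $\R^4=E_+\oplus E_-$ according to whether the eigenvalues have positive or nonpositive real part. There are $\lambda_*>0$ and Euclidean norms on $E_\pm$ in which the linear flow grows at rate at least $3\lambda_*$ on $E_+$ and at most $\lambda_*$ on $E_-$. Let $X_\pm(t)$ be the norms of the two components of $\xi(t)$, and put $S(t)=1+\sup_{s\le t}(X_+(s)+X_-(s))$. Give all agents the same initial state, chosen so that $X_+(0)=1$ and $X_-(0)=0$.

\emph{Step 2: the averages control the whole state.} Constants here do not depend on $T_r$ or on the excitations. Let $e=x-[x]$ and $Y(t)=\sup_{s\le t}\|e(s)\|$. From \eqref{eq:g} we have $|g_i(t)|\le\max\{|g_i^o|,L_1\sup_{s\le t}|x_i(s)|\}$. Hence $\sup_{s\le t}\|g(s)\|\le C(S+Y)$. Also $e(0)=0$ and
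\[
\tfrac12\tfrac d{dt}\|e\|^2\le\|e\|\|g\|-k_q\|e\|^{q+1}.
\]
Therefore $k_qY^q\le C(S+Y)$. As $q>1$ and $S\ge1$, this forces $Y\le CS$, and so $\|x\|+\|g\|\le CS$.

Consequently, as long as $1/\tau_i-1/\bar\tau\le\zeta$ for all $i$, we have almost everywhere
\[
\dot X_+\ge3\lambda_*X_+-C_1\zeta S,\qquad \dot X_-\le\lambda_*X_-+C_1\zeta S,
\]
with $C_1$ independent of $\zeta$. Fix $\zeta=\lambda_*/(4C_1)$. Initially $S=2X_+$. While $S\le4X_+$, we get
\[
\dot X_+\ge2\lambda_*X_+,\qquad \tfrac d{dt}(X_+-X_-)\ge\lambda_*(X_+-X_-).
\]
Thus $X_+$ increases, $X_-\le X_+$, and in fact $S\le3X_+$. By continuity the condition $S\le4X_+$ persists, and $X_+(t)\ge e^{2\lambda_*t}$.

\emph{Step 3: averaging over the excitations.} The event that $1/\tau_i-1/\bar\tau\le\zeta$ on $[0,t_k)$ for all $i$ has probability $p_0^k$, where $p_0>0$ does not depend on $T_r$. Hence
\[
\E\big(\|x(t_k)\|^2+\|g(t_k)\|^2\big)\ge c\,(p_0e^{4\lambda_*T_r})^k,
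\]
which tends to infinity if $T_r$ is large. Finally, \eqref{eq:g} gives
\[
|g_i(t)|\le|g_i^o|+\frac{L_1}{\underline a\bar\tau}\int_0^te^{-(t-s)/\bar\tau}|x_i(s)|\,ds .
\]
If $\E\|x\|^2$ were bounded, Minkowski's inequality would bound $\E\|g\|^2$ too, a contradiction.
\end{proof}

\subsection{Stochastic Singular Perturbation Analysis}
From now on, fix $T_r>0$ and $\eps_0<\eps^*$, and let $\eps\le\min\{\eps_0,T_r/K\}$. Put
\[
\eta^2=\eps^2+\eps\beta_\eps^2,\qquad \delta=x-\bar x,\qquad \mathcal E(t)=(\E\|\delta(t)\|^2)^{1/2}.
\]
Constants may now depend on $n$, $d$, $T_r$, the initial second moments and the other fixed data. They do not depend on $t,k,\eps,\beta_\eps,\alpha_2,\alpha_3$ or $p$. Note that $\Xi\le\sup_s(c_0s^2-2k_qs^{q+1})$, which is such a constant. On $I_k=[t_k,t_{k+1}]$ we keep $r_i$ equal to $r_i^k$, also at the right endpoint.

Our assumptions do not bound $\partial_t\nabla f_i$, so we cannot rely on $g_i$ staying close to $G_i$. We use only the following estimate.

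\begin{lemma}\label{lem:moment}
We have $\sup_t\E\|g(t)\|^2\le C(1+\beta_\eps^2)$ and, for every $k$,
\[
\E\max_i\sup_{t\in I_k}|\tau_ig_i(t)|^2\le C\eta^2 .
\]
\end{lemma}
\begin{proof}
Let $z=x-x_t^*$. Theorem \ref{th:stable} gives $\sup_t\E\|z\|^2\le C(1+\beta^2)$. Also $\|G(t,x)\|\le L_1\|z\|+L_3+C_A$. By \eqref{eq:g},
\[
\frac d{dt}\E|g_i|^2\le\frac1{\tau_i}\big(\E|G_i(t,x_i)|^2+C\beta^2-\E|g_i|^2\big),
\]
which proves the first claim. Since $\langle z,N(x)\rangle\ge0$,
\[
d\|z\|^2\le\big(2\|z\|(\|g\|+M)+\bar\sigma^2\big)dt+2\langle z,\sigma^xdB^x\rangle .
\]
Doob's inequality then gives $\E\sup_{I_k}\|z\|^2\le C(1+\beta^2)$. The same bound follows for $\|G(t,x)\|^2$.

For $t\in I_k$, put $\mathcal M_i(t)=\int_{t_k}^t\varsigma_i\,dB^g$. Variation of constants gives
\begin{equation}\label{eq:voc}
\tau_ig_i(t)=e^{-(t-t_k)/\tau_i}\tau_ig_i(t_k)+\int_{t_k}^te^{-(t-s)/\tau_i}G_i(s,x_i)\,ds+\int_{t_k}^te^{-(t-s)/\tau_i}d\mathcal M_i(s).
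\end{equation}
The suprema of the first two terms have second moments at most $C\eps^2(1+\beta^2)\le C\eta^2$. Integration by parts bounds the last term by $2\sup_{I_k}|\mathcal M_i|$, whose second moment is at most $C\eps\beta^2$.
\end{proof}

\begin{theorem}\label{th:approx}
SF-SMASs and R-SMASs satisfy the following estimates.
\begin{enumerate}
\item[(i)] For every $T$,
\[
\sup_{t\le T}\E\|x-\bar x\|^2\le C(T)(\eps^2+\eps\beta_\eps^2).
\]
\item[(ii)] If $L_\sigma^2<2\alpha_1\mu$, then
\[
\limsup_{t\to\infty}\E\|x-\bar x\|^2\le C(\eps^2+\eps\beta_\eps^2),
\]
and, for every $T\ge0$,
\[
\sup_{t\ge0}\E\|x-\bar x\|^2\le C(T)(\eps^2+\eps\beta_\eps^2)+C\sup_{t\ge T}\gamma_t^2 .
\]
In particular, $\sup_{t\ge0}\E\|x-\bar x\|^2\to0$ whenever $\eps\to0$ and $\eps\beta_\eps^2\to0$.
\item[(iii)] Suppose that $L_\sigma^2<2\alpha_1\mu$, and that either $\omega(h)\to0$ as $h\to0$, or the radii are chosen with $\gamma_t\le\eps$. Then
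\[
\sup_{t\ge0}\E\|x-\bar x\|^2\le C(\eps^2+\eps\beta_\eps^2).
\]
\end{enumerate}
The constants depend on $\omega$ and $(\gamma_t)$ only in the first case of (iii).
\end{theorem}

\begin{proof}
\emph{Step 1: removing the coupling.} Fix $k$. On $I_k$, let $y=\delta-\tau g$. This is the usual corrector of the small-mass limit; see, for example, \cite{Fr}. Equations \eqref{eq:slow}, \eqref{eq:red} and \eqref{eq:g} give
\begin{equation}\label{eq:y}
dy=-\big(G(t,x)-G(t,\bar x)+N(x)-N(\bar x)\big)dt+\big(\sigma^x(t,x)-\sigma^x(t,\bar x)\big)dB^x-\varsigma\,dB^g .
\end{equation}
The product $\langle y,N(x)-N(\bar x)\rangle$ has no definite sign, so we use Lemma \ref{lem:proj}. Define the continuous adapted processes
\[
\rho(t)=\max_i\sup_{t_k\le s\le t}|\tau_ig_i(s)|,\qquad P(t)=P_{\rho(t)}(y(t)),\qquad R(t)=n\sqrt d\,\rho(t).
\]
By Lemmas \ref{lem:proj} and \ref{lem:moment},
\begin{equation}\label{eq:P}
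\langle P,N(x)-N(\bar x)\rangle\ge0,\qquad \|P-\delta\|\le R,\qquad \E R^2\le C\eta^2 .
\end{equation}
The sets $\rho(t)Z$ increase with $t$. Hence, for $s<s'$ in $I_k$,
\[
\|P(s')\|^2\le\|y(s')-\Pi_{\rho(s)}(y(s))\|^2=\|P(s)\|^2+2\langle P(s),y(s')-y(s)\rangle+\|y(s')-y(s)\|^2 .
\]
Sum this over a partition of any subinterval of $I_k$, and let the mesh tend to zero. The two sums converge in probability to $2\int\langle P,dy\rangle$ and to the quadratic variation of $y$. We discard the coupling term by \eqref{eq:P} and take expectations. The continuous function $V(t)=\E\|P(t)\|^2$ then satisfies
\begin{equation}\label{eq:V}
\dot V\le\E\Lambda+C\eps\beta^2,\qquad \Lambda=-2\langle P,G(t,x)-G(t,\bar x)\rangle+L_\sigma^2\|\delta\|^2 .
\end{equation}
By \eqref{eq:P}, we also have
\begin{equation}\label{eq:VE}
\big|\sqrt{V(t)}-\mathcal E(t)\big|\le C\eta .
\end{equation}

\emph{Step 2: finite intervals.} Lemma \ref{lem:G} gives $\Lambda\le C(\|P\|^2+R^2)$, so $\dot V\le CV+C\eta^2$. By \eqref{eq:VE}, $\mathcal E(t)\le C\mathcal E(t_k)+C\eta$ on $I_k$. Since $\mathcal E(0)=0$, finitely many iterations prove (i).

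\emph{Step 3: infinite time.} Put $\hat\mu=(2\mu-L_\sigma^2)/4>0$. Strong convexity, Lemma \ref{lem:G} and \eqref{eq:P} give
\begin{equation}\label{eq:Lambda}
\Lambda\le-4\hat\mu\|\delta\|^2+2\|\delta\|\,\|\theta(t,x)-\theta(t,\bar x)\|+2\sqrt dL_1R\|\delta\| .
\end{equation}
The second term is at most $\hat\mu\|\delta\|^2+C\gamma_t^2$, and the third is at most $\hat\mu\|\delta\|^2+CR^2$. Since $\|P\|^2\le2\|\delta\|^2+2R^2$, inequality \eqref{eq:V} becomes
\[
\dot V\le-\hat\mu V+C(\eta^2+\gamma_t^2).
\]
Write $\bar\gamma_k=\sup_{t\ge t_k}\gamma_t$. Gr\"onwall's inequality and \eqref{eq:VE} yield
\begin{equation}\label{eq:rec}
\mathcal E(t)\le e^{-\hat\mu(t-t_k)/2}\mathcal E(t_k)+C(\eta+\bar\gamma_k),\qquad t\in I_k .
\end{equation}
The sequence $\bar\gamma_k$ is nonincreasing. Summing a geometric series therefore extends \eqref{eq:rec} to all $t\ge t_k$, with $C$ multiplied by $1+(1-e^{-\hat\mu T_r/2})^{-1}$.

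Letting $t\to\infty$ and then $k\to\infty$ gives the first estimate in (ii). Taking the first $t_k\ge T$ and applying (i) on $[0,t_k]$ gives the second. Uniform convergence follows by letting $\eta\to0$ and then $T\to\infty$.

If $\gamma_t\le\eps$, then (iii) follows from (ii) with $T=0$. If $\omega(h)\to0$, choose $k$ such that $2\sqrt d\,\omega(2\bar\gamma_k)\le\hat\mu$. For $t\ge t_k$, Lemma \ref{lem:G} bounds the second term in \eqref{eq:Lambda} by $\hat\mu\|\delta\|^2$. Then \eqref{eq:rec} holds for all $t\ge t_k$ without $\bar\gamma_k$, and (i) covers $[0,t_k]$.
\end{proof}

Neither term of this estimate can be improved, even at late times.

\begin{theorem}\label{th:lower}
Let $M,\bar\sigma>0$. On every connected graph there are quadratic costs and constant diffusion coefficients satisfying Assumptions \ref{as:noise} and \ref{as:cost}, and constants $c,\eps_1>0$, such that for zero initial states
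\[
\sup_{t\in I_k}\E\|x-\bar x\|^2\ge c\,(\eps^2+\eps\beta_\eps^2)\qquad\text{for all }k\ge0,\ \eps\le\eps_1,\ \beta_\eps\ge0 .
\]
\end{theorem}
\begin{proof}
Take $f_i(t,x)=\frac\mu2|x-x_t^*|^2$ with $x_t^*=h(\sin t+\mu^{-1}\cos t)\be_1$, where $h>0$ is small enough that $|\dot x_t^*|\le M$. Take $\sigma_i^x=0$ and $\sigma_i^g=\bar\sigma\be_1\be_1^T$. Then
\[
\bar x_i(t)=h\sin t\,\be_1,\qquad G_i(t,x_i)=\mu\delta_i-h\cos t\,\be_1 .
\]
Theorem \ref{th:approx}(iii) gives $\sup_t\mathcal E(t)\le C\eta$.

Let $t$ lie in the second half of $I_k$. We estimate the terms of \eqref{eq:voc} in $L^2$. The initial term is $O(\eps^2(1+\beta))$, by Lemma \ref{lem:moment} and $e^{-T_r/(2\bar\tau)}\le C\eps$. The integral involving $\delta_i$ is $O(\eps\eta)$. The integral involving the cosine is $-h\tau_i\cos t\,\be_1+O(\eps^2)$. The stochastic integral is $O(\eps\beta)$, by It\^o's isometry. Hence
\[
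\tau_ig_i(t)=-h\tau_i\cos t\,\be_1+O_{L^2}(\sqrt\eps\,\eta).
\]
The oscillation of the cosine over intervals of length $T_r/2$ has a positive minimum $c'$. Choose $t'<t''$ in the second half of $I_k$ with $|\cos t''-\cos t'|\ge c'$. Then $t''-t'\ge c'$ as well. Averaging \eqref{eq:y} over the agents removes $N$ and gives
\begin{multline*}
[\delta](t'')-[\delta](t')+\mu\int_{t'}^{t''}[\delta]\,ds\\
=-h[\tau](\cos t''-\cos t')\be_1-[\varsigma]\big(B^g(t'')-B^g(t')\big)+O_{L^2}(\sqrt\eps\,\eta).
\end{multline*}
The first two terms on the right are orthogonal in $L^2$, because $B^g$ is independent of the excitations. Their norms are at least $c\eps$ and $c\beta\sqrt\eps$. For small $\eps$, the right side thus has norm at least $c\eta/2$. The left side has norm at most $(2+\mu T_r)\sup_{I_k}\mathcal E$.
\end{proof}

\subsection{Explicit Consensus and Tracking Bounds}
Theorem \ref{th:approx} allows long-time estimates to pass from R-SMASs to SF-SMASs. Put
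\[
\triangle=\frac{\alpha_1^2(L_3+C_A)^2}{(\alpha_2\lambda_2)^2}+\frac{\bar\sigma^2}{\alpha_2\lambda_2},\qquad
b_1=\frac M{\alpha_1\mu},\qquad
b_2=\frac{\bar\sigma^2}{2\alpha_1\mu}+\frac{\alpha_1L_3^2}{4\mu\alpha_2\lambda_2},
\]
and let $R_*=\frac12\big(b_1+\sqrt{b_1^2+4b_2}\big)$ be the nonnegative root of $R^2=b_1R+b_2$ that is at least $b_1$.

\begin{theorem}\label{th:explicit}
Let $L_\sigma^2<2\alpha_1\mu$. Then SF-SMASs satisfies
\begin{gather*}
\big(\E\|x(t)-[x(t)]\|^2\big)^{1/2}\le\Big(\triangle+\big((q-1)k_qt\big)^{-\frac2{q-1}}\Big)^{1/2}+\mathcal E(t),\qquad t>0,\\
\limsup_{t\to\infty}\big(\E\|x(t)-x_t^*\|^2\big)^{1/2}\le R_*+C(\eps+\beta_\eps\sqrt\eps).
\end{gather*}
In the first bound, only the term $\mathcal E(t)$, estimated in Theorem \ref{th:approx}, depends on the initial state.
\end{theorem}
\begin{proof}
Let $e=\bar x-[\bar x]$ and $V_1=\E\|e\|^2$. Each $\nabla f_i$ is monotone and $[e]=0$, so $-\langle e,G(t,\bar x)\rangle\le(L_3+C_A)\|e\|$. By \eqref{eq:Psi} and the inequalities of Jensen and Young,
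\[
\dot V_1\le2(L_3+C_A)\sqrt{V_1}-2k_1V_1-2k_qV_1^{\frac{q+1}2}+\bar\sigma^2\le-k_1(V_1-\triangle)-2k_qV_1^{\frac{q+1}2}.
\]
The function $\triangle+((q-1)k_qt)^{-2/(q-1)}$ is a supersolution that tends to infinity as $t\downarrow0$. It therefore dominates $V_1$.

Next let $z=\bar x-x_t^*$ and $V_2=\E\|z\|^2$. The vectors $\nabla f_i(t,x_t^*)$ sum to zero and have norm at most $L_3$. Hence
\begin{align*}
-\langle z,G(t,\bar x)+N(\bar x)\rangle&\le-\mu\|z\|^2+C_A\gamma_t\|z\|+L_3\|e\|-k_1\|e\|^2\\
&\le-\mu\|z\|^2+C_A\gamma_t\|z\|+\frac{L_3^2}{4k_1}.
\end{align*}
It\^o's formula gives
\[
\dot V_2\le-2\mu\Big(V_2-\Big(b_1+\frac{C_A\gamma_t}\mu\Big)\sqrt{V_2}-b_2\Big).
\]
For any $R>R_*$ and all large $t$, the right side is bounded above by a negative constant when $V_2\ge R^2$. Thus $\limsup_{t\to\infty}V_2\le R_*^2$. The triangle inequality and Theorem \ref{th:approx}(ii) finish the proof.
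\end{proof}

\section{Examples}
The two examples below can be evaluated exactly, so no simulation is needed.

\emph{Example 1: the tracking constant.} Let $f_i(t,x)=\frac\mu2|x-Mt\be_1|^2$ and $\sigma_i^x=\bar\sigma\be_1\be_1^T$, with equal initial states. The agents of R-SMASs remain equal, and their common tracking error is an Ornstein--Uhlenbeck process. For all consensus gains,
\begin{equation}\label{eq:ex}
\lim_{t\to\infty}\E\|\bar x-x_t^*\|^2=\frac{M^2}{(\alpha_1\mu)^2}+\frac{\bar\sigma^2}{2\alpha_1\mu}.
\end{equation}
The ultimate bound stated in \cite[Theorem 4.3]{LH} is
\[
\frac{\alpha_1C_A+M+\bar\sigma^2}{\alpha_1\mu-\alpha_1+\alpha_2\lambda_2-1}.
\]
It tends to zero as $\alpha_2\to\infty$, which contradicts \eqref{eq:ex}. The proof there applies the spectral gap inequality to $\bar x-x_t^*$, whose mean need not vanish.

When $L_3=0$, or in the limit $\alpha_2\to\infty$, the value \eqref{eq:ex} equals
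\[
b_1^2+b_2=R_*^2-b_1R_*+b_1^2\ge\tfrac34R_*^2 .
\]
In these cases our constant $R_*^2$ is optimal within a factor $4/3$. It is exact if, in addition, $M=0$ or $\bar\sigma=0$.

\emph{Example 2: the threshold.} The simulation in \cite{LH} uses $\alpha_1=3$, $\kappa=1$, $a=0.1$ and $\eps=0.01$. For these values, $\eps<\eps^*$ reads $(\sqrt{L_1}-\sqrt\mu)^2<30$. Take $\mu=1$, $d=2$ and $T_r$ sufficiently large. If $L_1=41$, Theorem \ref{th:stable} gives bounded tracking for all admissible costs. If $L_1=43$, Theorem \ref{th:unstable} gives costs for which the mean-square error of SF-SMASs is unbounded. For the same costs, R-SMASs satisfies $\|\bar x(t)\|\le e^{-3t}\|x^o\|$, so the reduced system does not detect the instability.

\section{Conclusion}
We have determined the critical time-scale ratio of the slow-fast zeroth-order protocol and the exact order $\eps^2+\eps\beta_\eps^2$ of its reduction error. These results give long-time consensus and tracking guarantees for the protocol that the agents actually run.

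Some questions remain open. The threshold is proved sharp for $d\ge2$ and large $T_r$. We do not settle necessity for $d=1$, the boundary case $\eps=\eps^*$, or rapidly switching excitations. We also do not determine the best dependence of the constants in Theorem \ref{th:approx} on $n$, or whether the additional condition on $\omega$ or $\gamma_t$ in its part (iii) is necessary.

\end{document}
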